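\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nb}{\bar{n}}
\allowdisplaybreaks

\begin{document}

\title{Timely Estimation With Fixed Redundancy:\\ A Short Proof of Zero-Wait Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updating with {\it fixed redundancy} coding is considered, in which transmission attempts have a common fixed duration and succeed independently with a fixed probability. Arafa, Banawan, Seddik and Poor characterized the optimal waiting times for an increasing {\it age-penalty:} in the auxiliary problem that rewards time at a given rate, only the first attempt after a success may be delayed, and for the long term average age-penalty, no attempt is delayed. A short proof of both statements is given. The time between two successes is {\it reordered} so that all transmissions precede all waits. This yields an exact expression for the cost of every waiting policy, from which both statements, and the optimal value, follow by inspecting the sign of one monotone function. No convexity, differentiation, Lagrange multipliers or dynamic programming is used. The age-penalty need only be non-decreasing, with finite expected value at delivery.
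\end{abstract}

\section{Introduction}

The {\it age-of-information} (AoI) of a receiver is the current time minus the sampling time of the newest message it has decoded. A transmitter can sometimes lower the average AoI by idling before it samples \cite{sun-wait}. This note gives a short proof that idling does not help when attempts have a fixed duration and fail independently with a fixed probability.

For reliable channels with random delays, optimal sampling under non-linear age-penalties follows a threshold rule \cite{sun-wait,sun-cyr}. For unreliable channels, the AoI of {\it infinite incremental redundancy} (IIR) and {\it fixed redundancy} (FR) coding is evaluated in \cite{yates}, and threshold rules for slotted systems are derived in, e.g., \cite{klugel,nino-mora}.

Two works are closest to this one. The first is that of Arafa, Banawan, Seddik and Poor \cite{arafa}, whose main result, \cite[Theorem~2]{arafa}, is the theorem reproved here. Their argument invokes convexity, assigns a Lagrange multiplier to each of infinitely many waiting times, and compares consecutive stationarity conditions to find which multipliers are positive. A separate estimate then locates the optimal average age-penalty. The journal version \cite{arafa-journal} also takes a Lagrangian approach. The second is that of Pan, Bedewy, Sun and Shroff \cite{pan}, who allow random two-way delays and recover zero-wait optimality for constant delays in \cite[Corollary~3]{pan}. They verify that a candidate value function solves a Bellman equation, and show that this solution is unique under a contraction assumption.

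Our proof rests on one observation: {\it the age-penalty accumulated between two successes depends only on the total time between them, so the transmissions may be counted first and the waits afterwards.} Taking expectations in this order gives a single identity, (\ref{eq_id}) below, and both parts of \cite[Theorem~2]{arafa} are read from it. No outside result is needed beyond the Fubini--Tonelli theorem.

Several ingredients have precedents. With one wait and one transmission, the reordering is the familiar calculation behind the threshold rule of \cite{sun-cyr}. Writing the cost of a policy as that of a reference policy plus the effects of its deviations is the idea of performance difference formulas \cite{kakade}. Integrating a monotone function until it changes sign is the idea of look-ahead stopping rules \cite{ross}. The inequality $\lambda_0\leq G(0)$ that appears below is the zero-wait condition of \cite[Corollary~2]{pan} for this model. What we add is the reordering of a whole sequence of retransmissions, which expresses the waits {\it and} the transmissions through the same function $G$. We are not aware of an earlier proof of the theorem along these lines.

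\section{System Model}

We use the model of \cite{arafa}. A sensor encodes each quantized sample into $n$ bits. A bit takes $T_b$ time units to send, and decoding and feedback take a further $\beta$, so that one attempt lasts
\begin{align}
\nb\triangleq nT_b+\beta>0.
\end{align}
An {\it epoch} runs from one successful decoding to the next. We measure time from the start of the epoch.

Under IIR, redundancy is appended to a message until it is decoded. The resulting delays are independent copies of a positive random variable $Y$. An epoch therefore starts at an AoI $\overline{Y}$, the delay of the previous message, and consists of one wait and one independent delay $Y$.

Under FR, an attempt succeeds with probability $p_0\in(0,1]$, independently of the past. Every attempt carries a fresh sample and may be preceded by a wait. Each epoch thus starts at AoI $\nb$, and its number of attempts $M$ satisfies
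\begin{align}
\mathbb{P}(M=j)=p_0q^{j-1},\quad j\geq1,\qquad q\triangleq1-p_0,
\end{align}
with $q^0=1$ also when $q=0$.

At AoI $a$, cost accrues at rate $g(a)$, where $g:[0,\infty)\to\mathbb{R}$ is non-decreasing. The example motivating \cite{arafa} is
\begin{align}
g(a)=\frac{\sigma^2}{2\theta}\left(1-\left(1-2^{-2\ell}\right)e^{-2\theta a}\right),
\end{align}
which models the mean square error in tracking an Ornstein-Uhlenbeck process with parameters $(\theta,\sigma)$ from $\ell$-bit samples.

\section{Problem Formulation: General Age-Penalty}

A stationary deterministic policy for IIR is a function $w(\cdot)$ that maps the starting AoI to a waiting time. The long term average age-penalty is minimized by solving
\begin{align} \label{opt_iir}
\min_{w(\cdot)\geq0}~\frac{\E\left[\int_0^{L}g\left(\overline{Y}+t\right)dt\right]}{\E[L]},\quad L=w\left(\overline{Y}\right)+Y.
\end{align}
For FR, such a policy is a sequence ${\bm w}=\{w_j\}$, where $w_j$ is the wait before the $j$th attempt of an epoch, and the problem is
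\begin{align} \label{opt_fr}
\min_{\{w_j\geq0\}}~\frac{\E\left[\int_0^{L}g\left(\nb+t\right)dt\right]}{\E[L]},\quad L=M\nb+\sum_{j=1}^Mw_j.
\end{align}
Policies are understood to have $\E[L]<\infty$, so that these ratios are defined. The expected age-penalties at the end of an epoch whose only wait is an initial one of length $x$ are
\begin{align}
G_{\bar{y}}(x)&\triangleq\E\left[g\left(\bar{y}+x+Y\right)\right], \\
G(x)&\triangleq\E\left[g\left(\nb+x+M\nb\right)\right], \label{eq_G}
\end{align}
for IIR and FR, respectively. Both are non-decreasing. Note that (\ref{eq_G}) also makes sense for $-\nb\leq x<0$; the proof will use these values.

\begin{remark}
In \cite{arafa}, $g$ is increasing and differentiable. To cover all non-decreasing $g$, we define, for non-decreasing $H$,
\begin{align}
\left[H^{-1}(\lambda)\right]^+\triangleq\inf\{x\geq0:~H(x)\geq\lambda\},
\end{align}
and say that $H$ {\it reaches} $\lambda$ if this number is finite. The definition agrees with that of \cite{arafa} whenever the latter makes sense.
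\end{remark}

\section{The IIR Scheme: One Wait per Epoch}

We begin with the known single-wait result, \cite[Theorem~1]{arafa} (see also \cite[Theorem~1]{sun-cyr}), since it shows the reordering in its simplest form. It is not used later. Dinkelbach's auxiliary problem \cite{dinkelbach} for (\ref{opt_iir}) is
\begin{align} \label{opt_iir_aux}
\min_{w(\cdot)\geq0}~\E\left[\int_0^{L}\left(g\left(\overline{Y}+t\right)-\lambda\right)dt\right].
\end{align}

\begin{theorem} \label{thm_iir}
Let $g$ be non-decreasing, and let $\E[Y]$, $G_0(\cdot)$ and $\E[\int_0^Yg(\overline{Y}+t)dt]$ be finite. If $G_0$ reaches $\lambda$, then problem (\ref{opt_iir_aux}) is solved by $w^*(\bar{y})=\left[G_{\bar{y}}^{-1}(\lambda)\right]^+$.
\end{theorem}
\begin{Proof}
Split the integral at $t=Y$. Given $\overline{Y}=\bar{y}$, its mean is
\begin{align*}
\E\left[\int_0^{Y}\!\left(g(\bar{y}+t)-\lambda\right)dt\right]+\int_0^{w(\bar{y})}\!\left(G_{\bar{y}}(t)-\lambda\right)dt.
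\end{align*}
Only the second term involves the policy. Its integrand is negative before $w^*(\bar{y})$ and non-negative after it, so $w^*(\bar{y})$ minimizes it. This policy has $\E[L]<\infty$ since $w^*(\bar{y})\leq w^*(0)$.
\end{Proof}

\section{The FR Scheme: Solving Problem (\ref{opt_fr})}

The auxiliary problem for (\ref{opt_fr}) is
\begin{align} \label{opt_fr_aux}
\min_{\{w_j\geq0\}}~J_\lambda({\bm w})\triangleq\E\left[\int_0^{L}g(\nb+t)dt\right]-\lambda\E[L].
\end{align}
The following is \cite[Theorem~2]{arafa}, stated for non-decreasing $g$ and with the optimal value made explicit.

\begin{theorem} \label{thm_fr}
Let $g$ be non-decreasing and $G$ be finite. For every $\lambda$ that $G$ reaches, problem (\ref{opt_fr_aux}) is solved by
\begin{align} \label{eq_policy}
w_1^*=\left[G^{-1}(\lambda)\right]^+,\qquad w_j^*=0,\quad j\geq2.
\end{align}
Moreover, the optimal value $\lambda^*_{FR}$ of problem (\ref{opt_fr}) equals
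\begin{align}
\lambda_0\triangleq\frac{1}{\nb}\int_{-\nb}^0G(t)dt.
\end{align}
At this value $w_1^*=0$, and the zero-wait policy solves (\ref{opt_fr}). If $g$ is strictly increasing, both solutions are unique, apart from the unused waits $w_2,w_3,\dots$ when $p_0=1$.
\end{theorem}
\begin{Proof}
Let $\phi(t)\triangleq g(\nb+t)-\lambda$, so that $\E[\phi(t+M\nb)]=G(t)-\lambda$. With $v_j\triangleq w_1+\dots+w_j$ and $v_0\triangleq0$, the $j$th wait, if it occurs, occupies the deterministic interval
\begin{align}
I_j\triangleq(j-1)\nb+[v_{j-1},v_j).
\end{align}
Cut $[0,L)$ with the transmissions first: into the pieces $[(j-1)\nb,j\nb)$, $j\leq M$, followed by the pieces $M\nb+[v_{j-1},v_j)$, $j\leq M$. This gives
\begin{align} \label{eq_cut}
\int_0^L\phi(t)dt=\sum_{j=1}^M\bigg(&\int_{-\nb}^0\phi(t+j\nb)dt \nonumber\\
&+\int_{I_j}\phi\left(t+(M-j+1)\nb\right)dt\bigg).
\end{align}
The $j$th summand is present with probability $\mathbb{P}(M\geq j)=q^{j-1}=\mathbb{P}(M=j)/p_0$. Given that it is present, $M-j+1$ has the original distribution of $M$. Taking expectations,\footnote{The Fubini--Tonelli theorem applies because $\phi$ is bounded below and $\E[L]<\infty$.} the first integrals therefore contribute $\frac{1}{p_0}\int_{-\nb}^0(G(t)-\lambda)dt$, and
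\begin{align} \label{eq_id}
\boxed{J_\lambda({\bm w})=\frac{\nb}{p_0}(\lambda_0-\lambda)+\sum_{j\geq1}q^{j-1}\!\int_{I_j}\!\left(G(t)-\lambda\right)dt.}
\end{align}

The $I_j$'s are disjoint subsets of $[0,\infty)$ and their weights $q^{j-1}$ lie in $[0,1]$, while $G-\lambda$ is negative on $[0,w_1^*)$ and non-negative on $(w_1^*,\infty)$. Hence the sum in (\ref{eq_id}) is at least $\int_0^{w_1^*}(G(t)-\lambda)dt$. Policy (\ref{eq_policy}) attains this bound, which proves the first part.

Now take $\lambda=\lambda_0$. As an average of $G$ over $[-\nb,0]$, it satisfies $\lambda_0\leq G(0)$. Thus $w_1^*=0$, and (\ref{eq_id}) gives $J_{\lambda_0}({\bm w})\geq0=J_{\lambda_0}({\bm 0})$. Dividing by $\E[L]$, the ratio in (\ref{opt_fr}) is at least $\lambda_0$, with equality at ${\bm w}={\bm 0}$. This proves the second part.

Finally, if $g$ is strictly increasing, then $G>\lambda$ on $(w_1^*,\infty)$. Attaining the bound then requires weight $1$ almost everywhere on $[0,w_1^*)$ and weight $0$ almost everywhere beyond it. Only $I_1$ has weight $1$, so $w_1=w_1^*$ and $q^{j-1}w_j=0$ for $j\geq2$. This also covers (\ref{opt_fr}), whose solutions minimize $J_{\lambda_0}$.
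\end{Proof}

\medskip
Identity (\ref{eq_id}) says that {\it idling at time $t$ costs $G(t)$ per unit time, whereas transmitting costs the average of $G$ over $[-\nb,0]$.} Since $G$ is non-decreasing, idle time is never the cheaper of the two.

\begin{remark}
The two conditions on $G$ exclude only degenerate cases. First, $G$ is finite if $p_0=1$. If $p_0<1$, then monotonicity and $G(x)=p_0g(x+2\nb)+qG(x+\nb)$ show that $G$ is finite everywhere or nowhere. In the latter case every policy has infinite cost, by the first integrals in (\ref{eq_cut}). Second, if $G$ does not reach $\lambda$, then $G^{-1}(\lambda)$ is undefined and (\ref{opt_fr_aux}) has no minimizer. Indeed, the sum in (\ref{eq_id}) is then always strictly larger than $\int_0^\infty(G(t)-\lambda)dt$, and tends to it as $w_1\to\infty$.
\end{remark}

\section{Discussion: What Does the Proof Use?}

The second part of Theorem~\ref{thm_fr} uses the geometric law of $M$ through $\mathbb{P}(M\geq j)=\mathbb{P}(M=j)/p_0$. Some such property is necessary. Suppose instead that $M=1$ with probability $0.9$ and $M=11$ with probability $0.1$, and let $\nb=1$ and $g(a)=a$. Zero-wait then has average age-penalty $4.25$, which exceeds $G(0)=3$, whereas a single initial wait $w_1=1$ achieves $4$. The closing step of the proof in \cite{arafa} deduces
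\begin{align} \label{eq_last}
\E\left[\int_0^{M\nb}\left(g(\nb+t)-G(0)\right)dt\right]\leq0
\end{align}
by citing only the monotonicity of $g$, and the example shows that more is needed. Identity (\ref{eq_id}) supplies it: the left side of (\ref{eq_last}) equals $\frac{\nb}{p_0}(\lambda_0-G(0))$.

Stationarity of the policy is not essential. Consider any causal, possibly randomized, policy whose epochs have finite mean lengths, and condition on the earlier epochs and on the transmitter's private randomness. The only feedback seen before an epoch ends is a string of failures, so its waits now form a fixed sequence, while $M$ is still geometric. By Theorem~\ref{thm_fr}, the expected age-penalty of each epoch is at least $\lambda_0$ times its expected length. Over any number of epochs, the ratio of expected total age-penalty to expected total time is therefore at least $\lambda_0$.

Lastly, the first part of Theorem~\ref{thm_fr} does not need fixed durations. Let an epoch start at AoI $y$, let attempt $j$ last $B_j$, and let the (duration, outcome) pairs be identically distributed and independent of the past, including the waits chosen so far. Put $B\triangleq B_1+\dots+B_M$ and $\widetilde{G}(x)\triangleq\E[g(y+x+B)]$, and assume that $\widetilde{G}$, $\E[L]$ and the zero-wait cost are finite. Reordering shifts the $j$th wait by $B_j+\dots+B_M$. Given $M\geq j$ and the history up to the start of attempt $j$, this shift has the original distribution of $B$. Hence, with $I_j$ the now random interval occupied by the $j$th wait, the auxiliary cost satisfies
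\begin{align}
J_\lambda({\bm w})-J_\lambda({\bm 0})=\E\Bigg[\sum_{j=1}^M\int_{I_j}\left(\widetilde{G}(t)-\lambda\right)dt\Bigg].
\end{align}
The intervals are again disjoint. If $\widetilde{G}$ reaches $\lambda$, it is thus optimal to wait $[\widetilde{G}^{-1}(\lambda)]^+$ before the first attempt and never afterwards. For the single-epoch problem, this is the policy structure found in \cite[Theorem~1]{pan}, obtained here without a Bellman equation or a contraction assumption.

\end{document}
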